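# The Highest Price Seen: Short Proofs for Dynamic Pricing in the Pool Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the **pool** model, $n$ unit-demand customers with unknown valuations check a posted price at Poisson times, and each buys at the first price she can afford. Two main guarantees are known for $k$ price levels: an optimal competitive ratio for non-adaptive policies, and sublinear regret for a learn-then-earn policy. We derive both from one observation: when prices fall, a customer pays the **highest** affordable price that she sees. The competitive ratio, with its full dependence on the prices, follows by keeping one random visit per customer. The regret bound follows from a summation by parts and the variance of a binomial variable. For prices at most $1$ it reads $4(kn)^{2/3}$, which is the best previous rate without its logarithmic factors.

## 1 Introduction

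Picture a shopper who looks at a coat several times during a clearance sale. She buys at the first price she can afford. Since the price only falls, no later visit could have earned the store more. Two consequences are immediate. The store earns at least as much as if she had made just one of her visits, and it would earn at least as much again if her valuation were higher.

These two facts drive the main theorems of *From Stream to Pool* [Anonymous, 2023] and of its revised version [Cui et al., 2023]. The first gives the competitive ratio and the second gives the regret bound. We prove both theorems from the definitions, using no lemma from either paper.

### 1.1 Our contribution

1. **Competitive Ratio from One Visit.** Theorem 4.1 of [Anonymous, 2023] states a ratio of $1/k$, and its argument gives the sharper ratio $1/Q$, where $Q=k-\sum_{j<k}v_{j+1}/v_j$ for prices $v_1>\dots>v_k$. That argument passes through a revenue formula, linear surrogates, a comparison of ratios and a linear program. We obtain $1/Q$ in a few lines without any of these; see Theorem 4.1. The logarithmic guarantee holds for the same policy, and Theorem 4.3 gives the matching upper bound.

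2. **Regret from One Variance.**

   a) **The Known Rate, without Logarithms.** Theorem 5.2 of [Anonymous, 2023] states regret $O(f(k)n^{3/4})$, with an unfinished proof. [Cui et al., 2023] prove $\tilde O(k^{2/3}n^{2/3})$. According to the outline in their introduction, which is our basis for comparison, they show that the estimation errors cancel across price levels and are conditionally sub-Gaussian. We prove the bound $4v_1(kn)^{2/3}$ using only second moments, with no error process, concentration inequality or separate two-price case; see Theorem 5.2.

   b) **Better Dependence on $k$.** Changing one estimate reduces $k^{2/3}$ to $(k\ln 2k)^{1/3}$; see Theorem 5.5. Nothing else depends on this refinement.

### 1.2 Related Work

**The pool model.** The model, both policies that we analyze and the demand estimator come from [Anonymous, 2023, Cui et al., 2023]. So do the optimality of markdowns and, in the revision, the concavity of their revenue. The revision also notes that a uniformly random fixed price attains the bare ratio $1/k$, and it considers spending equal time at every price. Our Theorem 4.1 concerns the stronger ratio $1/Q$, attained by a deterministic policy.

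**Price skimming.** The constant $Q$ and the weights $1-v_{j+1}/v_j$ are classical in revenue management without demand information [Ball and Queyranne, 2009, Eren and Maglaras, 2010]. See [Ma et al., 2021] for their use as a lottery over fixed prices. Our step is to notice that a random visit to a markdown schedule simulates this lottery.

**Learning and earning.** Our regret analysis follows the usual explore-then-commit pattern, as in [Besbes and Zeevi, 2009]. Bounding the error in the mean of a monotone function by the largest error in a distribution function is the argument behind Koksma's inequality. Monotonicity of revenue plays a related role in learning auctions from samples [Guo et al., 2019].

## 2 Formulation

A seller with unlimited supply posts prices from $\{v_1>\dots>v_k>0\}$ during $[0,T]$. We set $v_{k+1}=0$. There are $n\ge1$ customers, of whom $n_i$ have valuation $v_i$ and are said to be of *type $i$*. Customers visit according to independent Poisson processes of rate $\lambda>0$. Each buys one unit at her first visit at which the price is at most her valuation. For the analysis, her visits continue after the purchase but have no effect.

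An instance is $\mathcal I=(T,n,\{n_i\},\{v_i\},\lambda)$. The seller observes sales and knows everything except the counts $n_i$. We write
$$q(s)=1-e^{-\lambda s}\le\lambda s$$
for the probability that a given customer visits during a fixed set of times of total length $s$.

### 2.1 Policies, Revenue, and Benchmarks

A policy $\pi$ chooses the price $X_u$ at time $u$ from earlier observations, and $\mathrm{Rev}(\pi,\mathcal I)$ is its expected revenue. It is *non-adaptive* if the price path is fixed in advance. For $t\in\mathbb R_{\ge0}^k$, the *markdown schedule* $t$ posts $v_1,\dots,v_k$ in this order for durations $t_1,\dots,t_k$. Its *length* is $\sum_jt_j$.

Let $\mathrm{OPT}(\mathcal I)$ be the supremum of the expected revenue over non-adaptive policies, and $\mathrm{OPT}^*(\mathcal I)$ the supremum over all policies. Both benchmarks know $\mathcal I$. A customer pays at most her valuation, and pays nothing unless she visits. Hence
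$$\mathrm{OPT}(\mathcal I)\le\mathrm{OPT}^*(\mathcal I)\le q(T)\sum_in_iv_i\le v_1n\lambda T.\tag{1}$$

## 3 Preliminaries

**Observation 3.1 (Highest Price Seen).** *A customer with valuation $v$ pays at most*
$$M=\max\{X_u\mathbf 1(X_u\le v): u\text{ is one of her visit times}\},$$
*where $\max\emptyset=0$. If the price path is non-increasing, she pays exactly $M$.*

Indeed, she pays the first affordable price she sees, and on a non-increasing path the first is the highest.

## 4 Non-adaptive Policy

**Theorem 4.1 (Competitive Ratio).** *Let $\pi$ be the markdown schedule*
$$t_j=\frac TQ\Big(1-\frac{v_{j+1}}{v_j}\Big),\qquad\text{where}\quad Q=\sum_{j=1}^k\Big(1-\frac{v_{j+1}}{v_j}\Big).$$
*It is computed from $T$ and the prices in $O(k)$ arithmetic operations. For every instance,*
$$\mathrm{Rev}(\pi,\mathcal I)\ge\frac{\mathrm{OPT}^*(\mathcal I)}{Q},\qquad\text{and}\qquad Q\le\min\Big\{k,\ 1+\ln\frac{v_1}{v_k}\Big\}.$$

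*Proof.* Condition on a type-$i$ customer making exactly $m\ge1$ visits. Her set of visit times is then distributed as $m$ independent uniform points $U_1,\dots,U_m$ of $[0,T]$. By Observation 3.1 she pays at least $X_{U_1}\mathbf 1(X_{U_1}\le v_i)$, whose mean is
$$\sum_{j\ge i}v_j\frac{t_j}{T}=\frac1Q\sum_{j\ge i}(v_j-v_{j+1})=\frac{v_i}{Q}.$$
Thus $\mathrm{Rev}(\pi,\mathcal I)\ge q(T)\sum_in_iv_i/Q$, and (1) gives the ratio. Every term of $Q$ is at most $1$, and for $j<k$ the $j$-th term is also at most $\ln(v_j/v_{j+1})$. □

**Remark 4.2 (Price Intervals).** The same proof gives the guarantee of [Cui et al., 2023] for prices and valuations in an interval $[a,b]$ with $a>0$. Put $Q=1+\ln(b/a)$ and $X_u=\max\{a,be^{-Qu/T}\}$. For uniform $U$, the price $X_U$ has mass $1/Q$ at $a$ and density $1/(Qp)$ at $p\in(a,b]$. So $\mathbb E[X_U\mathbf 1(X_U\le v)]=v/Q$ for every $v\in[a,b]$.

### 4.1 Upper bound on competitive ratio

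Optimality follows from the standard averaging argument for price skimming.

**Theorem 4.3 (Optimality).** *Fix $T,n,\lambda$ and the prices. For every non-adaptive policy $\pi$, even a randomized one, there are counts $\{n_i\}$ with*
$$\frac{\mathrm{Rev}(\pi,\mathcal I)}{\mathrm{OPT}(\mathcal I)}\le\frac{\lambda T}{q(T)}\cdot\frac1Q .$$
*For $v_j=\delta^j$ and $\lambda T=\delta$, the right side tends to $1/k$ as $\delta\downarrow0$.*

*Proof.* Let $t_j$ be the expected time spent at $v_j$. A type-$i$ customer sees $v_j$ with probability at most $\lambda t_j$, so her expected payment satisfies $R_i\le\lambda\sum_{j\ge i}v_jt_j$. Take the positive weights $w_1=1/v_1$ and $w_i=1/v_i-1/v_{i-1}$ for $i\ge2$. Since $\sum_{i\le j}w_i=1/v_j$,
$$\sum_iw_iR_i\le\lambda T,\qquad\text{while}\qquad\sum_iw_iv_i=Q.$$
Hence $R_i\le\lambda Tv_i/Q$ for some $i$. Give all customers this type, and compare with the fixed price $v_i$, which earns $nv_iq(T)$. For the last claim, $Q=k-(k-1)\delta$ and $\lambda T/q(T)\to1$. □

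For $n=1$ the bound also covers adaptive policies. Until the only sale, such a policy follows the path it would follow if nobody ever bought.

## 5 Adaptive Policy

**Definition 5.1 (Worst-Case Regret).** With $T,n,\lambda$ and the prices fixed, $\mathrm{Regret}(\pi)$ is the maximum of $\mathrm{OPT}(\mathcal I)-\mathrm{Rev}(\pi,\mathcal I)$ over all counts $\{n_i\}$ that sum to $n$.

**Theorem 5.2 (Regret Bound).** *With probe length $s=(kn)^{-1/3}/\lambda$, the policy $\pi^{\mathrm{LTE}}$ of Algorithm 1 satisfies*
$$\mathrm{Regret}(\pi^{\mathrm{LTE}})\le4v_1(kn)^{2/3}.$$

The idea is to work with the cumulative counts $N_j=n_1+\dots+n_j$. Each is estimated with a single binomial error. Because higher types pay more, only the largest of these errors matters.

We first evaluate Observation 3.1. Take a type-$i$ customer and a fixed price path that spends total time $t_j$ at each $v_j$. For $j\ge i$, we have $M\ge v_j$ exactly when she visits while the price is one of $v_i,\dots,v_j$. So the mean of $M$ is
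$$r_i(t):=\sum_{j\ge i}(v_j-v_{j+1})\,q(t_i+\dots+t_j).$$
Comparing these sums term by term gives
$$v_1\ge r_1(t)\ge\dots\ge r_k(t)\ge r_{k+1}(t):=0.\tag{2}$$
Put $F(t)=\sum_in_ir_i(t)$. This function is concave because $q$ is, and $F(0)=0$. By Observation 3.1, the path earns at most $F(t)$ in expectation, and the markdown schedule $t$ earns exactly $F(t)$. By compactness, $\mathrm{OPT}(\mathcal I)=F(t^*)$ for some schedule $t^*$ of length $T$.

> **Algorithm 1: Learn-then-Earn Policy $\pi^{\mathrm{LTE}}$**
>
> **Input:** $T,n,\lambda$, the prices, and a probe length $s>0$. Put $L=(k-1)s$.
>
> 1. For $j=1,\dots,k-1$, post $v_j$ for time $s$ and record the number of sales $D_j$. If $L>T$, the policy ends at time $T$ during this step.
> 2. Set $\hat N_0=0$, $\hat N_k=n$, and $\hat N_j=D_1+\dots+D_{j-1}+D_j/q(s)$ for $1\le j<k$.
> 3. Run a markdown schedule $\hat t$ that maximizes $\hat F(t)=\sum_i(\hat N_i-\hat N_{i-1})\,r_i(t)$ among schedules of length $T-L$.

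The differences $\hat N_i-\hat N_{i-1}$ are exactly the estimates $\hat n_i$ that [Anonymous, 2023] defines recursively. They may be negative, which does not affect the proof. Let
$$\Delta=\max_j|\hat N_j-N_j|.$$

**Lemma 5.3 (Regret Decomposition).** *If $L\le T$, then*
$$\mathrm{OPT}(\mathcal I)-\mathrm{Rev}(\pi^{\mathrm{LTE}},\mathcal I)\le2v_1\big(n\lambda L+\mathbb E\Delta\big).$$

*Proof.* Summation by parts and (2) give, for all $t$ simultaneously,
$$|\hat F(t)-F(t)|=\Big|\sum_{j=1}^k(\hat N_j-N_j)\big(r_j(t)-r_{j+1}(t)\big)\Big|\le v_1\Delta.$$
The schedule $t'=(1-L/T)\,t^*$ is a candidate in Step 3, so
$$F(\hat t)\ge\hat F(\hat t)-v_1\Delta\ge\hat F(t')-v_1\Delta\ge F(t')-2v_1\Delta.$$
By concavity and (1),
$$F(t')\ge(1-L/T)\,\mathrm{OPT}(\mathcal I)\ge\mathrm{OPT}(\mathcal I)-v_1n\lambda L.$$
Now condition on all visits up to time $L$. This fixes $\hat t$ and the number $B$ of customers who have bought. Later visits are independent of this history, so each remaining type-$i$ customer pays $r_i(\hat t)$ in expectation. The conditional expected revenue of Step 3 is therefore at least $F(\hat t)-v_1B$. Take expectations and use $\mathbb EB\le nq(L)\le n\lambda L$. □

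**Lemma 5.4 (Estimation Error).** *If $L\le T$, then $\mathbb E\Delta\le\sqrt{kn/(\lambda s)}$.*

*Proof.* Put $p=q(s)$, fix $1\le j<k$, and condition on all visits before the $j$-th probe. Every earlier buyer is among the $N_j$ customers who can afford $v_j$, so exactly $m=N_j-(D_1+\dots+D_{j-1})\le n$ of these remain. Thus, conditionally,
$$D_j\sim\mathrm{Binomial}(m,p)\qquad\text{and}\qquad\hat N_j-N_j=\frac{D_j}{p}-m.\tag{3}$$
It follows that
$$\mathbb E\big[(\hat N_j-N_j)^2\big]\le\frac{n(1-p)}{p}=\frac{n}{e^{\lambda s}-1}\le\frac n{\lambda s}.$$
Also $\hat N_k=N_k$. Hence $(\mathbb E\Delta)^2\le\mathbb E[\Delta^2]\le\sum_j\mathbb E[(\hat N_j-N_j)^2]\le kn/(\lambda s)$. □

*Proof of Theorem 5.2.* Our choice of $s$ gives $n\lambda L\le(kn)^{2/3}$. If $L>T$, then by (1) the regret is at most $v_1n\lambda L$. Otherwise $\mathbb E\Delta\le(kn)^{2/3}$ by Lemma 5.4, and Lemma 5.3 completes the proof. □

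### 5.1 The Case of Many Price Levels

Lemma 5.4 bounds a maximum by a sum. For large $k$ it is better to use the standard exponential-moment bound for a maximum [Boucheron et al., 2013, Section 2.5], which we write out.

**Theorem 5.5 (Improved Dependence on $k$).** *Let $\ell=\ln(2k)$ and $G=(k\ell)^{1/3}n^{2/3}$. With probe length $s=G/(\lambda kn)$, we have $\mathrm{Regret}(\pi^{\mathrm{LTE}})\le8v_1G$.*

*Proof.* Here $n\lambda L\le G$, so as before we may assume $L\le T$. The regret never exceeds $v_1n$, so we may also assume $G\le n/2$. Then $\lambda s\le1$, and so $p=q(s)\ge\lambda s/2$. Put $a=\ell/G$. Since $G^3=k\ell n^2$,
$$\frac ap\le\frac{2k\ell n}{G^2}=\frac{2G}{n}\le1.$$
For $y=\pm a/p$ we therefore have $e^y-1-y\le y^2$. In the conditional setting of (3),
$$\mathbb E\,e^{\pm a(\hat N_j-N_j)}=\big(1+p(e^y-1)\big)^me^{-mpy}\le e^{mp(e^y-1-y)}\le e^{na^2/p}.$$
The same bound then holds unconditionally, and it is trivial for $j=k$. Summing over $j$ and both signs, Jensen's inequality gives $e^{a\mathbb E\Delta}\le2k\,e^{na^2/p}$. Thus $\mathbb E\Delta\le\ell/a+na/p\le3G$, and Lemma 5.3 gives the claim. □
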